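# A window threshold for the convergence of TRish with adaptive sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TRish_AS algorithm of Bellavia, Morini and Rebegoldi chooses its sample sizes by empirical inner product and orthogonality tests, with tolerances $\theta$ and $\nu$. A safeguard repeats the tests along the average of the last $r$ stochastic gradients. The existing theory covers exact tests, which require the true gradient. We analyze the implemented method for smooth finite sums with uniformly bounded gradient noise, and show that the window length $r$ is decisive.

If $r<\nu^2$, then for every large enough initial sample there are convex problems on which the sample never grows and the method does not converge. This includes the published parameter values. If $r$ reaches an explicit threshold, equal to $\theta^2+\nu^2+4$ in the simplest case, then on convex problems the expected average squared gradient norm after $K$ iterations is $O(\log K/K)$. The threshold is finite throughout the steplength range of gradient descent, and the constants do not depend on the dimension or the number of terms. The result requires nearly equal normalization parameters, a sufficiently large initial sample, or an arbitrarily slowly growing lower bound on the sample size. By contrast, exact tests with $\nu>1$ can fail beyond the fraction $1/(1+\nu^2)$ of that steplength range. For nonconvex problems we obtain the same rate under an additional steplength restriction, and show that such a restriction is necessary.

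## 1. Introduction

This paper concerns the minimization of an average of many differentiable functions,
$$
\min_{x\in\mathbb R^n}F(x)=\frac1N\sum_{i=1}^NF_i(x), \tag{1.1}
$$
by the method TRish of Curtis, Scheinberg and Shi [5]. TRish has a steplength $\alpha$ and two normalization parameters $\gamma_1\ge\gamma_2$. It reduces to the stochastic gradient (SG) method when $\gamma_1=\gamma_2$.

Bellavia, Morini and Rebegoldi [2] combined TRish with the sample control of Bollapragada, Byrd and Nocedal [3], a development of the norm test [4]. They observed that the resulting algorithm, TRish_AS, is less sensitive to $(\alpha,\gamma_1,\gamma_2)$ than TRish with a fixed sample size.

The available theory does not account for this observation. First, the theorems in [2, 3] that apply to these tests assume their exact form, which involves $\nabla F(x_k)$. The implementation uses sample quantities, discards a sample after inspecting it, and adds a heuristic safeguard based on a running average of $r$ gradients. Second, the admissible steplengths are very small. Let $L$ be the Lipschitz constant of $\nabla F$. For the tolerances $\theta=0.9$ and $\nu=5.84$ used in practice, [2, Theorem 2.3] requires $\alpha\gamma_2L<0.007$.

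The gap between exact and sample tests is well known. Later analyses also assume exact tests [11, 13], and [13] shows by example that the two kinds of test can disagree. Jastrzębski [9] proves, under mild conditions, that a terminating test on the current sample cannot guarantee the exact norm condition. He then analyzes a different rule, which prescribes the next variance from past observations, and obtains an $O(1/K)$ rate and sample complexity bounds. That rule works with a relative variance parameter below one, whereas here $\theta^2+\nu^2\approx35$. Ji et al. [10] choose a capped sample size from past gradient norms. We know of no convergence analysis of the running-average safeguard.

We show that this safeguard determines whether the algorithm converges. We assume that $F$ is smooth and that the gradient noise is uniformly bounded. To describe the results, take the parameter $\gamma$ that triggers the safeguard equal to one.

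1. **Short windows fail.** If $r<\nu^2$ and the initial sample is large enough, there is a convex problem on which no test ever fails and TRish_AS does not converge (Theorem 4.2). This covers the setting of [2], where $r=10$ and the initial sample has 32 elements.

2. **Slightly longer windows allow the steplengths of gradient descent.** Let $F$ be convex, $\alpha\gamma_1L\le1$ and $r\ge\theta^2+\nu^2+4$. Suppose that $\gamma_1/\gamma_2$ is close to one, or that the initial sample exceeds a size independent of $n$ and $N$. Then TRish_AS converges at the rate $O(\log K/K)$. A longer window covers any $\alpha\gamma_1L<2$ (Theorem 3.5).

3. **The exact tests do not have this property.** For $\nu>1$ and $\alpha\gamma_1L>2/(1+\nu^2)$, they can hold at every iteration of a nonconvergent run on a strongly convex quadratic (Theorem 4.3). For $\nu=5.84$ this limit is about $0.057$.

4. **Without convexity, small steps are needed.** We prove the same rate for steplengths of order $1/((1+\theta^2+\nu^2)L)$, under similar conditions on $r$ and on the normalization (Theorem 3.2). The dependence on $\nu$ cannot be improved (Theorem 4.4).

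The second result rests on a property of SG iterations on a convex function. In expectation, the squared displacement over a window exceeds the sum of the squared steps only if the mean value of $F$ over the window is below its initial value. A running average that is large compared with the noise therefore certifies descent. In this sense the safeguard supplies, without function values, the check on actual reduction that TRish omits. Comparing with an earlier iterate is a device used by Shamir and Zhang [16]. Gradient correlations and displacements serve as diagnostics of stationarity in [15, 14].

Section 2 states the algorithm and derives the properties of its sample control. Section 3 contains the convergence results and Section 4 the counterexamples. Section 5 concludes.

**Notation.** The norm is Euclidean, and $(s)_+=\max\{s,0\}$. We write $\nabla_k=\nabla F(x_k)$ and $\nabla F_S=|S|^{-1}\sum_{i\in S}\nabla F_i$. The symbol $\mathbb E_k$ denotes expectation conditional on all samples drawn at $x_0,\dots,x_{k-1}$.

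## 2. The algorithm and its sample control

### 2.1. TRish with adaptive sampling

The three cases of the TRish step can be written as
$$
x_{k+1}=x_k-\eta w_kg_k,\qquad \eta=\alpha\gamma_1,\qquad w_k=w(\|g_k\|), \tag{2.1}
$$
where $w(s)=\min\{1,\max\{\gamma_2/\gamma_1,\,1/(\gamma_1s)\}\}$ and $w(0)=1$. The function $w$ takes values in $[\gamma_2/\gamma_1,1]$ and has Lipschitz constant $\gamma_1$.

A sample $S$ of size $b\ge2$ drawn at $x$ *passes along* $d\ne0$ if
$$
\begin{aligned}
\frac1{b(b-1)}\sum_{i\in S}\big(\nabla F_i(x)^Td-\|d\|^2\big)^2&\le\theta^2\|d\|^4,\\
\frac1{b(b-1)}\sum_{i\in S}\Big\|\nabla F_i(x)-\frac{\nabla F_i(x)^Td}{\|d\|^2}\,d\Big\|^2&\le\nu^2\|d\|^2 .
\end{aligned}\tag{2.2}
$$
It passes along $d=0$ only if all its gradients vanish. These are the tests (2.6) and (3.3) of [3]. The factor $1/b$ is missing from the second test as printed in [2]. We keep it, as the sample size update of [2] requires.

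All samples are drawn uniformly without replacement, afresh each time.

**Algorithm TRish_AS.** Choose $x_0$, $\alpha>0$, $\gamma_1\ge\gamma_2>0$, $\theta,\nu>0$, $\gamma\in(0,1]$, an integer $r\ge1$, and $b_0\in\{2,\dots,N\}$. Draw $S_0$ of size $b_0$ and set $g_0=\nabla F_{S_0}(x_0)$. For $k=1,2,\dots$:

1. Compute $x_k$ from $x_{k-1}$ and $g_{k-1}$ by (2.1).
2. Draw a trial sample $\tilde S_k$ of size $b_k=|S_{k-1}|$, and set $\tilde g_k=\nabla F_{\tilde S_k}(x_k)$.
3. Reject $\tilde S_k$ if it does not pass along $\tilde g_k$.
4. (Safeguard.) If $\tilde S_k$ was not rejected, $k\ge r$ and $|S_{k-1}|=\dots=|S_{k-r}|$, form
$$g_{\rm avg}=(g_{k-r+1}+\dots+g_{k-1}+\tilde g_k)/r.$$
Reject $\tilde S_k$ if $\|g_{\rm avg}\|<\gamma\|\tilde g_k\|$ and $\tilde S_k$ does not pass along $g_{\rm avg}$.
5. If $\tilde S_k$ was rejected and $b_k<N$, choose a size in $\{b_k+1,\dots,N\}$ and draw $S_k$ of that size. Otherwise set $S_k=\tilde S_k$. Set $g_k=\nabla F_{S_k}(x_k)$.

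In [2], the new size in Step 5 is $b_k$ times the larger of the two ratios of left to right side in (2.2), rounded up and capped at $N$. Our results hold for any rule, even one that adds a single element. Thus they do not rely on the sample reaching size $N$.

The exact tests analyzed in [2, 3] are, for an unbiased $g_k$,
$$
\mathbb E_k\big(g_k^T\nabla_k-\|\nabla_k\|^2\big)^2\le\theta^2\|\nabla_k\|^4,\qquad
\mathbb E_k\Big\|g_k-\frac{g_k^T\nabla_k}{\|\nabla_k\|^2}\nabla_k\Big\|^2\le\nu^2\|\nabla_k\|^2. \tag{2.3}
$$
We assume neither (2.3) nor that $g_k$ is unbiased. The following two assumptions are in force throughout.

**Assumption 2.1.** $F_*=\inf F$ is finite, and $\nabla F$ has Lipschitz constant $L>0$.

**Assumption 2.2.** $\|\nabla F_i(x)-\nabla F(x)\|\le\sigma$ for all $i$ and $x$.

Both hold for logistic regression. The algorithm does not use $\sigma$. We set $\Delta=F(x_0)-F_*$.

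### 2.2. What the sample control guarantees

Put $\tilde g_0=g_0$, $\xi_k=\tilde g_k-\nabla_k$ and $\zeta_k=g_k-\nabla_k$. Let $I_k$ be the indicator of the event $b_{k+1}>b_k$, and define
$$
v_k=\frac{\mathbf 1\{b_k<N\}}{Nb_k}\sum_{i=1}^N\|\nabla F_i(x_k)-\nabla_k\|^2\le\frac{\sigma^2}{b_k},\qquad h_k=\frac{\sigma^2I_k}{b_k}.
$$
The sizes $b_k$ for which $I_k=1$ are distinct integers in $[2,N-1]$. Hence, for $K\ge1$ and on every realization,
$$
\sum_{k<K}h_k\le H_K:=\sigma^2\log\min\{K+1,N\},\qquad v_k\le\frac{\sigma^2}{2}\le H_K. \tag{2.4}
$$
The first lemma bounds the effect of discarding a sample in terms of $h_k$.

**Lemma 2.3.** *For all $k$ and all $\varepsilon\in(0,1]$,*
$$
\mathbb E_k\xi_k=0,\qquad \mathbb E_k\|\xi_k\|^2\le v_k,\qquad \mathbb E_k\|\xi_k\|^4\le\frac{3\sigma^2v_k}{b_k}, \tag{2.5}
$$
$$
\|\mathbb E_k\zeta_k\|^2\le\mathbb E_kh_k,\qquad \mathbb E_k\|\zeta_k\|^2\le v_k+\min\{v_k,\mathbb E_kh_k\},\qquad \mathbb E_k\|\zeta_k\|^4\le\frac{6\sigma^2v_k}{b_k}, \tag{2.6}
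$$
$$
\mathbb E_k\|g_k-\tilde g_k\|^2\le\varepsilon v_k+2\varepsilon^{-1}\mathbb E_kh_k. \tag{2.7}
$$

**Proof.** We may assume $b=b_k<N$ and $\sigma>0$. The expectation of a convex function of a sample sum is no larger without replacement than with replacement; see [8, Theorem 4], and [7] for the vector case. For independent copies $Y_1,\dots,Y_b$ of a centered vector $Y$ with $\|Y\|\le\sigma$ and $\mathbb E\|Y\|^2=s^2$, we have
$$
\mathbb E\Big\|\sum_i Y_i\Big\|^2=bs^2,\qquad \mathbb E\Big\|\sum_i Y_i\Big\|^4\le b\sigma^2s^2+3b(b-1)s^4\le3b^2\sigma^2s^2 .
$$
This gives (2.5).

If $I_k=0$, then $\zeta_k=\xi_k$. If $I_k=1$, then $\zeta_k$ comes from a fresh and larger sample, so it obeys the bounds (2.5) conditionally on the trial sample and the new size. Therefore
$$
\mathbb E_k\zeta_k=-\mathbb E_k[I_k\xi_k],\qquad \mathbb E_k\|\zeta_k\|^2\le v_k+v_k\mathbb E_kI_k,
$$
and the fourth moment bound at most doubles. The Cauchy–Schwarz inequality and $v_k\mathbb E_kI_k\le\mathbb E_kh_k$ give (2.6).

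In the same way, $\mathbb E_k\|g_k-\tilde g_k\|^2\le\mathbb E_k[I_k\|\xi_k\|^2]+\mathbb E_kh_k$. Then (2.7) follows from
$$
I_k\|\xi_k\|^2\le\frac{\varepsilon b}{3\sigma^2}\|\xi_k\|^4+\frac{3}{4\varepsilon}h_k.\qquad\square
$$

For $m\ge1$, define the window $W_m=\{m,\dots,m+r-1\}$. Let $a_m$, $\bar\nabla_m$ and $\bar\xi_m$ be the averages over $j\in W_m$ of $\tilde g_j$, $\nabla_j$ and $\xi_j$. Set
$$
V_m=\sum_{j\in W_m}\mathbb E_mv_j,\qquad U_m=V_m+\sum_{j\in W_m}\mathbb E_m\|\nabla_j\|^2,\qquad B_m=\sum_{j\in W_m}\mathbb E_mh_j .
$$
The $\xi_j$ are martingale differences, so
$$
a_m=\bar\nabla_m+\bar\xi_m,\qquad \mathbb E_m\|\bar\xi_m\|^2\le V_m/r^2. \tag{2.8}
$$
The tolerances enter the convergence analysis only through
$$
\Gamma=(\theta^2+\nu^2)/\gamma^2 .
$$

**Lemma 2.4.** *For all $m\ge1$,*
$$
\mathbb E_mv_{m+r-1}\le\Gamma\,\mathbb E_m\|a_m\|^2+2B_m. \tag{2.9}
$$

**Proof.** Let $k=m+r-1$ and
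$$
\hat v_k=\frac{\mathbf 1\{b_k<N\}}{b_k(b_k-1)}\sum_{i\in\tilde S_k}\|\nabla F_i(x_k)-\tilde g_k\|^2 .
$$
Then $\mathbb E_k\hat v_k=\frac N{N-1}v_k\ge v_k$. The sum does not decrease if $\tilde g_k$ is replaced by another vector. Replacing it by $\nabla_k$ gives $\hat v_k\le2\sigma^2/b_k$. Replacing it by $d$ shows that $\hat v_k\le(\theta^2+\nu^2)\|d\|^2$ whenever $\tilde S_k$ passes along $d$.

If $I_j=1$ for some $j\in W_m$, then $\hat v_k\le2h_j$, because $b_j\le b_k$. Suppose instead that all these $I_j$ vanish and that $b_k<N$. Then Step 4 was executed at iteration $k$ with $g_{\rm avg}=a_m$, and $\tilde S_k$ was not rejected. So either $\tilde S_k$ passes along $a_m$, or it passes along $\tilde g_k$ and $\|\tilde g_k\|\le\|a_m\|/\gamma$. In both cases $\hat v_k\le\Gamma\|a_m\|^2$.

Thus $\hat v_k\le\Gamma\|a_m\|^2+2\sum_{j\in W_m}h_j$ on every realization. Taking expectations gives (2.9). $\square$

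## 3. Convergence results

In this section $t=\alpha\gamma_1L<2$, and $\beta$ and $\omega$ are numbers with
$$
0<\beta\le\Big(1-\frac t2\Big)\frac{\gamma_2}{\gamma_1},\qquad
\omega=\min\Big\{1-\frac{\gamma_2}{\gamma_1},\ \frac{\gamma_1\sigma}{\sqrt{b_0}}\Big\}. \tag{3.1}
$$
The number $\omega$ measures how much the weight $w$ varies on the scale of the sampling error. It is zero for SG. For any $\gamma_1,\gamma_2$ it tends to zero as $b_0$ grows. We shall bound
$$
\mathcal G_K=\sum_{k<K}\mathbb E\|\nabla_k\|^2\qquad\text{and}\qquad \mathcal V_K=\sum_{k<K}\mathbb Ev_k .
$$
In the proofs we drop the index $K$ from $\mathcal G_K$, $\mathcal V_K$ and $H_K$. The constant $C$ may change from line to line.

### 3.1. General functions

We begin with a counterpart of [2, Lemma 2.1] that allows $g_k$ to be biased.

**Lemma 3.1.** *For all $k\ge0$ and $K\ge1$,*
$$
\mathbb E_kF(x_{k+1})\le F(x_k)-\frac{\eta\beta}2\|\nabla_k\|^2+\frac{3\eta}\beta v_k, \tag{3.2}
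$$
$$
\beta\mathcal G_K\le\frac\Delta\eta+\frac t2\mathcal V_K+2\omega\sqrt{\mathcal G_K\mathcal V_K}+\sqrt{\mathcal G_KH_K}+H_K. \tag{3.3}
$$

**Proof.** The descent lemma and $w_k^2\le w_k$ give
$$
F(x_{k+1})-F(x_k)\le\eta w_k\Big[-\Big(1-\frac t2\Big)\|\nabla_k\|^2+(t-1)\nabla_k^T\zeta_k+\frac t2\|\zeta_k\|^2\Big].
$$
Since $|t-1|\le1$, it follows that
$$
\frac{\mathbb E_kF(x_{k+1})-F(x_k)}\eta\le-\beta\|\nabla_k\|^2+\|\nabla_k\|\,\|\mathbb E_k[w_k\zeta_k]\|+\frac t2\mathbb E_k\|\zeta_k\|^2. \tag{3.4}
$$
By (2.6), the middle term is at most $\|\nabla_k\|\sqrt{2v_k}\le\frac\beta2\|\nabla_k\|^2+v_k/\beta$, and the last is at most $2v_k$. As $\beta\le1$, this proves (3.2).

Next, $|w_k-w(\|\nabla_k\|)|\le\min\{1-\gamma_2/\gamma_1,\ \gamma_1\|\zeta_k\|\}$. With (2.6) and $v_k\le\sigma^2/b_0$, this yields
$$
\|\mathbb E_k[w_k\zeta_k]\|\le\sqrt{\mathbb E_kh_k}+2\omega\sqrt{v_k}.
$$
Insert this bound and $\mathbb E_k\|\zeta_k\|^2\le v_k+\mathbb E_kh_k$ into (3.4), take expectations, and sum over $k<K$. The Cauchy–Schwarz inequality and (2.4) give (3.3). $\square$

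**Theorem 3.2.** *Let $r>\Gamma$ and $M=\Gamma/(1-\sqrt{\Gamma/r})^2$. Suppose that*
$$
\lambda_1:=\beta-\tfrac12tM-2\omega\sqrt M>0 .
$$
*Then there is a constant $C$, depending only on $r,\Gamma,\lambda_1$, such that for all $K\ge1$*
$$
\mathcal V_K\le M\mathcal G_K+CH_K,\qquad \mathcal G_K\le\frac{2\Delta}{\lambda_1\eta}+CH_K .
$$

**Proof.** Let $\rho=\sqrt{\Gamma/r}<1$. By convexity of the squared norm,
$$
\|a_m\|^2\le\frac{\|\bar\nabla_m\|^2}{1-\rho}+\frac{\|\bar\xi_m\|^2}{\rho}.
$$
Sum the expectation of (2.9) over $1\le m\le K-r$. Each index belongs to at most $r$ windows, and $v_0,\dots,v_{r-1}\le H$. Using (2.4) and (2.8), we obtain
$$
\mathcal V\le\frac\Gamma{1-\rho}\mathcal G+\frac\Gamma{r\rho}\mathcal V+3rH .
$$
Since $\Gamma/(r\rho)=\rho$, the first claim follows. Substituting it into (3.3) gives
$$
\lambda_1\mathcal G\le\frac\Delta\eta+C\sqrt{\mathcal GH}+CH\le\frac\Delta\eta+\frac{\lambda_1}2\mathcal G+CH,
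$$
which proves the second. $\square$

For SG, the condition can be met whenever $t<2/(1+M)$. If $\gamma=1$ and $r\to\infty$, this becomes $t<2/(1+\theta^2+\nu^2)$, the range that the descent lemma gives under the exact tests (2.3).

### 3.2. Convex functions

We now assume that $F$ is convex; the components $F_i$ need not be. Define
$$
\bar t=\max\{1,t\},\qquad c=\frac1{\bar t(2-\bar t)},\qquad \chi=1-\frac1{\bar t},\qquad q_k=w_kg_k-\tilde g_k .
$$
Note that $c=1$ and $\chi=0$ when $t\le1$. The next lemma is the central estimate. It bounds the running average by the noise and by the decrease of $F$ within the window.

**Lemma 3.3.** *Let $F$ be convex. For all $m\ge1$,*
$$
\begin{aligned}
(r^2-2cr)\,\mathbb E_m\|a_m\|^2\le{}&\Big(1+\frac{2c}r\Big)V_m+2\sum_{j,l\in W_m}\mathbb E_m\big[\|\nabla_j\|\|q_l\|\big]\\
&+\sum_{j\in W_m}\mathbb E_m\Big[\frac2\eta\big(F(x_m)-F(x_j)\big)+\chi\big(\|\nabla_j\|^2-\|\nabla_m\|^2\big)\Big].
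\end{aligned}\tag{3.5}
$$

**Proof.** For $j\ge m$ let
$$
s_j=\sum_{l=m}^{j-1}\tilde g_l=\frac{x_m-x_j}\eta-\sum_{l=m}^{j-1}q_l .
$$
By (2.5), $\mathbb E_j\|s_{j+1}\|^2\le\|s_j\|^2+2\nabla_j^Ts_j+\|\nabla_j\|^2+v_j$. Since $s_m=0$ and $s_{m+r}=ra_m$, summation gives
$$
r^2\mathbb E_m\|a_m\|^2\le V_m+\sum_{j\in W_m}\mathbb E_m\Big[\|\nabla_j\|^2+\frac2\eta\nabla_j^T(x_m-x_j)\Big]+2\sum_{j,l\in W_m}\mathbb E_m\big[\|\nabla_j\|\|q_l\|\big].
$$
The function $F$ is convex and $\bar t/\eta\ge L$. Hence, by [12, Theorem 2.1.5],
$$
\frac2\eta\nabla_j^T(x_m-x_j)\le\frac2\eta\big(F(x_m)-F(x_j)\big)-\frac1{\bar t}\|\nabla_j-\nabla_m\|^2 .
$$
Expanding the squares, we find
$$
\begin{aligned}
\sum_{j\in W_m}\Big[\|\nabla_j\|^2-\frac1{\bar t}\|\nabla_j-\nabla_m\|^2\Big]={}&\chi\sum_{j\in W_m}\big(\|\nabla_j\|^2-\|\nabla_m\|^2\big)\\
&+\frac r{\bar t}\Big[2\nabla_m^T\bar\nabla_m-(2-\bar t)\|\nabla_m\|^2\Big].
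\end{aligned}
$$
By Young's inequality, the last term is at most $cr\|\bar\nabla_m\|^2$. By (2.8),
$$
\mathbb E_m\|\bar\nabla_m\|^2\le2\mathbb E_m\|a_m\|^2+2V_m/r^2 .
$$
Combining these inequalities gives (3.5). $\square$

The errors $q_l$ need not be small when the gradient is large enough for TRish to normalize the step. If $\omega$ is small, however, either the normalization is weak or the noise is negligible at such points. The following weights separate the two regimes.

**Lemma 3.4.** *Let $F$ be convex. There is a function $\pi:[0,\infty)\to[0,1]$ such that the weights $\pi_k=\pi(\|\nabla_k\|)$ satisfy, for all $m\ge1$ and $j\in W_m$,*
$$
(1-\pi_m)V_m\le C\omega U_m, \tag{3.6}
$$
$$
\mathbb E_m\big[(\pi_m-\pi_j)\|\nabla_j\|^2\big]\le C\omega U_m, \tag{3.7}
$$
$$
\pi_m\,\mathbb E_m\|(1-w_j)g_j\|^2\le C\omega^2U_m. \tag{3.8}
$$
*The constant $C$ depends only on $r$.*

**Proof.** If $\omega=1-\gamma_2/\gamma_1$, take $\pi\equiv1$. Then (3.6) and (3.7) are trivial, and (3.8) follows from $1-w_j\le\omega$ and (2.6).

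Otherwise $\omega=\gamma_1\sigma/\sqrt{b_0}$, so that $\gamma_1^2V_m\le r\omega^2$. Take $\pi(s)=(1-2\gamma_1s)_+$. Then
$$
(1-\pi_m)V_m\le2\gamma_1\|\nabla_m\|V_m\le2\sqrt r\,\omega\|\nabla_m\|\sqrt{V_m}\le\sqrt r\,\omega U_m ,
$$
which is (3.6).

Let $y=\nabla F(x_k-\eta w_k\nabla_k)$. Cocoercivity of $\nabla F$ and $0<\eta w_kL\le2$ give $\|\nabla_k-y\|^2\le2\nabla_k^T(\nabla_k-y)$, that is, $\|y\|\le\|\nabla_k\|$. By Lipschitz continuity, $\|\nabla_{k+1}\|\le\|\nabla_k\|+2\|\zeta_k\|$. Setting $Z=2\sum_{l\in W_m}\|\zeta_l\|$, we conclude that
$$
\max\{\|\nabla_j\|,\|g_j\|\}\le\|\nabla_m\|+Z,\qquad j\in W_m .
$$
By (2.6), $\mathbb E_mZ^2\le CV_m$ and $\gamma_1^2\mathbb E_mZ^4\le C\omega^2V_m$. The Cauchy–Schwarz inequality then gives $\gamma_1\mathbb E_mZ\le C\omega$ and $\gamma_1\mathbb E_mZ^3\le C\omega V_m$.

Since $\pi_m-\pi_j\le2\gamma_1Z$, we have
$$
(\pi_m-\pi_j)\|\nabla_j\|^2\le4\gamma_1\big(Z\|\nabla_m\|^2+Z^3\big),
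$$
and (3.7) follows. Finally, if $\pi_m>0$, then $\|\nabla_m\|<1/(2\gamma_1)$, and so
$$
\|(1-w_j)g_j\|\le\Big(\|g_j\|-\frac1{\gamma_1}\Big)_+\le\Big(Z-\frac1{2\gamma_1}\Big)_+\le\frac{\gamma_1Z^2}2 .
$$
Squaring and taking expectations proves (3.8). $\square$

We can now prove the main result.

**Theorem 3.5.** *Let $F$ be convex, $\alpha\gamma_1L<2$, and*
$$
r\ge\Gamma+4c .
$$
*Set $\lambda=1-\frac{2c}r-\frac\Gamma r\big(1+\frac{2c}r\big)$. Then $\lambda>0$, and there are constants $\omega_0>0$ and $C$, depending only on $r,\Gamma,c,\beta$, such that if $\omega\le\omega_0$, then for all $K\ge1$*
$$
\mathcal V_K\le\frac{2\Gamma\Delta}{\lambda\eta}+CH_K \tag{3.9}
$$
*and*
$$
\mathbb E\Big[\frac1K\sum_{k<K}\|\nabla F(x_k)\|^2\Big]\le\frac{2\Delta}{\beta K}\Big(\frac2{\alpha\gamma_1}+\frac{\Gamma L}\lambda\Big)+\frac{C\sigma^2\log\min\{K+1,N\}}K . \tag{3.10}
$$

**Proof.** We have $r^2\lambda\ge r^2-2cr-(r-4c)(r+2c)=8c^2>0$. Suppose that $\omega\le\varepsilon$, where $\varepsilon\in(0,1]$ will be fixed below. Until then, $C$ does not depend on $\varepsilon$.

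Define
$$
\Phi_k=F(x_k)-F_*-\frac{\eta\chi}2\,\pi_k\|\nabla_k\|^2 .
$$
Since $0\le\eta\chi\le1/L$ and $\|\nabla_k\|^2\le2L(F(x_k)-F_*)$, we have $0\le\Phi_k\le F(x_k)-F_*$.

We multiply (3.5) by $\pi_m$ and estimate the terms on the right. By (2.7) with $\varepsilon^2$ in place of $\varepsilon$, and by (3.8),
$$
\pi_m\mathbb E_m\|q_l\|^2\le2\mathbb E_m\|g_l-\tilde g_l\|^2+2\pi_m\mathbb E_m\|(1-w_l)g_l\|^2\le C\varepsilon^2U_m+4\varepsilon^{-2}B_m .
$$
As $2\|\nabla_j\|\|q_l\|\le\varepsilon\|\nabla_j\|^2+\varepsilon^{-1}\|q_l\|^2$, the double sum contributes at most $C\varepsilon U_m+C\varepsilon^{-3}B_m$.

By (3.2), $\mathbb E_m[F(x_j)-F(x_m)]\le3\eta V_m/\beta$ for $j\in W_m$. Hence (3.6) gives
$$
\pi_m\mathbb E_m[F(x_m)-F(x_j)]\le\mathbb E_m[F(x_m)-F(x_j)]+C\eta\varepsilon U_m .
$$
By (3.7),
$$
\pi_m\mathbb E_m\big[\|\nabla_j\|^2-\|\nabla_m\|^2\big]\le\mathbb E_m\big[\pi_j\|\nabla_j\|^2-\pi_m\|\nabla_m\|^2\big]+C\varepsilon U_m .
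$$
For the left side of (3.5), we use (2.9) and (3.6) in the form
$$
\mathbb E_mv_{m+r-1}\le\Gamma\pi_m\mathbb E_m\|a_m\|^2+2B_m+C\varepsilon U_m .
$$
Since $r>2c$, these estimates combine to
$$
\begin{aligned}
\Big(1-\frac{2c}r\Big)\mathbb E_mv_{m+r-1}\le{}&\frac\Gamma{r^2}\Big(1+\frac{2c}r\Big)V_m+\frac{2\Gamma}{\eta r^2}\sum_{j\in W_m}\mathbb E_m[\Phi_m-\Phi_j]\\
&+C\varepsilon U_m+C\varepsilon^{-3}B_m .
\end{aligned}\tag{3.11}
$$

Take expectations and sum over $1\le m\le K-r$. The differences of $\Phi$ telescope. By $\Phi\ge0$, (3.2) and (2.4),
$$
\sum_m\sum_{l=0}^{r-1}\mathbb E[\Phi_m-\Phi_{m+l}]\le\sum_{l=0}^{r-1}\sum_{m=1}^{l}\mathbb E\Phi_m\le\frac{r^2}2\Big(\Delta+\frac{3\eta rH}\beta\Big).
$$
Each index belongs to at most $r$ windows, and $v_0,\dots,v_{r-1}\le H$. Therefore, for a constant $C_1$ independent of $\varepsilon$,
$$
\lambda\mathcal V\le\frac{\Gamma\Delta}\eta+C_1\varepsilon(\mathcal G+\mathcal V)+C\varepsilon^{-3}H. \tag{3.12}
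$$
Summing (3.2) gives $\mathcal G\le2\Delta/(\beta\eta)+6\mathcal V/\beta^2$. Now fix $\varepsilon=\omega_0\in(0,1]$ so small that
$$
C_1\varepsilon\Big(1+\frac6{\beta^2}\Big)\le\frac\lambda3,\qquad \frac{2C_1\varepsilon}\beta\le\frac\Gamma3,\qquad 8\varepsilon^2\Gamma\le\beta\lambda .
$$
Then (3.12) becomes $\frac23\lambda\mathcal V\le\frac43\Gamma\Delta/\eta+CH$, which is (3.9).

Finally, apply Young's inequality to the two square roots in (3.3), and then use (3.9):
$$
\frac\beta2\mathcal G\le\frac\Delta\eta+\Big(\frac t2+\frac{4\omega^2}\beta\Big)\mathcal V+CH\le\frac{2\Delta}\eta+\frac{\Gamma L\Delta}\lambda+CH .
$$
This is (3.10). $\square$

For SG the hypothesis on $\omega$ holds automatically. For general $\gamma_1,\gamma_2$ it holds once $b_0\ge(\gamma_1\sigma/\omega_0)^2$, a size independent of $n$ and $N$.

For all $t\le1$ we may take $c=1$ and $\beta=\gamma_2/(2\gamma_1)$. A single choice of $r$ and $b_0$ then serves all these steplengths. Moreover, the right side of (3.10) varies by at most a factor of three over the interval $1/\Gamma\le t\le1$. The guarantee is thus insensitive to the steplength over a wide range.

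With $\theta=0.9$, $\nu=5.84$ and $t\le1$, the condition on the window is $r\ge39$ for $\gamma=1$. It is $r\ge246$ for the value $\gamma=0.38$ used in [3].

**Corollary 3.6.** *Under the hypotheses of Theorem 3.2 or of Theorem 3.5, $\nabla F(x_k)\to0$ almost surely. In addition:*

1. *If $\|\nabla F\|^2\ge2\mu(F-F_*)$ for some $\mu>0$, then $\mathbb EF(x_k)\to F_*$.*
2. *If $F$ is convex, then $F(x_k)\to F_*$ almost surely.*

**Proof.** Since $H_K\le\sigma^2\log N$, both $\mathcal G_K$ and $\mathcal V_K$ are bounded. By (2.6), $\mathbb E\sum_k(\|\nabla_k\|^2+\|g_k\|^2)<\infty$. This gives the first claim and Item 1.

Consider a realization on which this series converges. Then $F(x_k)$ has a limit, because
$$
|F(x_{k+1})-F(x_k)|\le\eta\|\nabla_k\|\|g_k\|+\eta\|g_k\|^2 .
$$
For each fixed $y$, the Cauchy–Schwarz inequality gives $\|x_k-y\|=O(\sqrt k)$. Also $\liminf_k\sqrt k\,\|\nabla_k\|=0$. If $F$ is convex, then $F(x_k)-F(y)\le\|\nabla_k\|\|x_k-y\|$, so $\lim_kF(x_k)\le F(y)$ for every $y$. $\square$

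A small addition to the algorithm removes all conditions on $\gamma_1/\gamma_2$ and $b_0$.

**Corollary 3.7.** *Let $F$ be convex, $\alpha\gamma_1L<2$ and $r\ge\Gamma+4c$. Fix any sequence $\ell_k\to\infty$, and in Step 3 also reject the trial sample when $b_k<\ell_k$. Then, for every $\gamma_1\ge\gamma_2$ and $b_0\ge2$,*
$$
\mathcal G_K+\mathcal V_K\le C'(\Delta/\eta+H_K),
$$
*where $C'$ depends only on $r,\Gamma,c,\beta$, $\gamma_1\sigma$ and $\{\ell_k\}$. The conclusions of Corollary 3.6 hold.*

**Proof.** Additional rejections do not affect (2.4) or Lemmas 2.3 and 2.4, nor the monotonicity of $b_k$. These are the only properties of the sample control used above. There is a deterministic $k_0$, independent of $n$ and $N$, such that $b_{k_0}\ge\min\{N,(\gamma_1\sigma/\omega_0)^2\}$.

By (3.2) and (2.4),
$$
\mathbb EF(x_{k_0})-F_*+\frac{\eta\beta}2\mathcal G_{k_0}\le\Delta+\frac{3\eta k_0H}\beta,\qquad \mathcal V_{k_0}\le k_0H .
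$$
Condition on the first $k_0$ iterations. If $b_{k_0}=N$, all later $v_k$ vanish, and summing (3.2) gives the bound. Otherwise apply the proof of Theorem 3.5 to the remaining iterations, with $x_{k_0}$ and $b_{k_0}$ in place of $x_0$ and $b_0$. Taking expectations and using $L<2/\eta$ completes the proof. $\square$

The rate is therefore $O(\log K/K)$ however slowly $\ell_k$ grows.

## 4. Sharpness of the conditions

All our examples use the same noise. Let $e_0,\dots,e_N$ be the standard basis of $\mathbb R^{N+1}$, and put
$$
\bar e=\frac1N\sum_{i=1}^Ne_i,\qquad u_i=e_i-\bar e\quad(1\le i\le N),\qquad e_S=\frac1{|S|}\sum_{i\in S}e_i .
$$
Then $\sum_iu_i=0$ and $\|u_i\|\le1$. If $p=\sum_{i\ge1}p_ie_i$ and $\sum_ip_i=s$, then
$$
\|p-s\bar e\|^2=\|p\|^2-s^2/N. \tag{4.1}
$$
In this section we write $b=b_0$.

**Lemma 4.1.** *Let $R>0$ satisfy*
$$
R+1\le\theta\sqrt{b-1},\qquad R\sqrt b\le\nu\sqrt{b-1}. \tag{4.2}
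$$
*Suppose that $|S|=b$ and $\nabla F_i(x)=se_i+y$ for all $i\in S$, where $s\ge0$. Then $S$ passes along every $d\ne0$ such that $s/\sqrt b+\|y\|\le R\|d\|$.*

**Proof.** By Minkowski's inequality,
$$
\Big(\sum_{i\in S}(\nabla F_i(x)^Td-\|d\|^2)^2\Big)^{1/2}\le s\|d\|+\sqrt b\,(\|y\|+\|d\|)\|d\|\le\sqrt b\,(R+1)\|d\|^2 .
$$
This gives the first test in (2.2). The left side of the second is at most $(s+\|y\|)^2/(b-1)\le bR^2\|d\|^2/(b-1)$. $\square$

Every $R\in(0,\nu)$ satisfies (4.2) for all sufficiently large $b$.

### 4.1. Short windows

**Theorem 4.2.** *Let $r<\nu^2$, and let $b_0$ be sufficiently large in terms of $r,\theta,\nu$. For all $\alpha,\gamma_1,\gamma_2,\gamma$ and all $L,\sigma>0$, there is a problem satisfying Assumptions 2.1 and 2.2, with convex components and a unique minimizer, such that for every $x_0$ and every realization*
$$
|S_k|=b_0\ \text{ for all }k,\qquad \liminf_{K\to\infty}\frac1K\sum_{k<K}\|\nabla F(x_k)\|^2>0 .
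$$
*For $(\theta,\nu,r)=(0.9,5.84,10)$, one can take $b_0=32$ and $N=50000$.*

**Proof.** Choose $\rho\in(0,1)$ with $R=(\sqrt r+\rho)/(1-\rho)<\nu$, and let $b$ satisfy (4.2). Take $N\ge4rb/\rho^2$ and $\epsilon=\rho\sigma/(2\sqrt{rb})$. Let $F$ be the Huber function, whose gradient is $\min\{L,\epsilon/\|x\|\}\,x$, and set
$$
F_i(x)=F(x)+\sigma u_i^Tx .
$$
Then $\nabla F_i(x)=\sigma e_i+y(x)$, where $\|y(x)\|\le\epsilon+\sigma/\sqrt N\le2\epsilon$.

As long as the sample size is $b$, each tested direction has the form $d=\sigma p+y'$. Here $\|y'\|\le2\epsilon$, and $p$ is a probability vector with at most $rb$ nonzero entries. Consequently
$$
\|d\|\ge\frac{(1-\rho)\sigma}{\sqrt{rb}},\qquad \frac\sigma{\sqrt b}+2\epsilon=\frac{(\sqrt r+\rho)\sigma}{\sqrt{rb}}\le R\|d\| .
$$
By Lemma 4.1 and induction, no sample is ever rejected.

Every step therefore has length at least $\kappa=\alpha\gamma_2(1-\rho)\sigma/\sqrt{rb}$. Of any two consecutive iterates, one has norm at least $\kappa/2$, and hence gradient norm at least $\min\{L\kappa/2,\epsilon\}$. This proves the claim.

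For the stated values take $\rho=1/6$. Then $R<4$, and (4.2) holds because $5\le0.9\sqrt{31}$ and $4\sqrt{32}\le5.84\sqrt{31}$. Also $4rb/\rho^2=46080$. $\square$

In this example $\omega$ may be zero or arbitrarily small. For $\gamma=1$ and $t\le1$, Theorems 3.5 and 4.2 thus place the critical window length between $\nu^2$ and $\nu^2+\theta^2+4$. With the usual tolerances, every $r\le34$ fails and every $r\ge39$ suffices.

### 4.2. Exact tests

**Theorem 4.3.** *Let $\theta>0$, $\nu>1$, $\alpha\gamma_1L>2/(1+\nu^2)$, $b_0\ge2$ and $0<\sigma\le1/\gamma_1$. There are strongly convex quadratics $F_i$ satisfying Assumptions 2.1 and 2.2, and a point $x_0$, with the following property. On every realization, TRish with constant sample size $b_0$ satisfies the exact tests (2.3) at all iterations, and $\inf_k\|\nabla F(x_k)\|>0$.*

**Proof.** Let $\tau=\min\{\alpha\gamma_1L,1\}$, so that $\nu^2\tau/(2-\tau)>1$. Set
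$$
F_i(x)=\frac\tau{2\eta}\|x\|^2+\sigma u_i^Tx .
$$
Write $\nabla_k=\sigma(\bar e-p_k)$, and choose $x_0$ so that $p_0=e_{\{1,\dots,b\}}$. We claim that each $p_k$ is a probability vector on $\{1,\dots,N\}$ with
$$
\frac\tau{(2-\tau)b}\le\|p_k\|^2\le\frac1b .
$$
If this holds for $k$, then $g_k=\sigma(e_{S_k}-p_k)$ has norm at most $\sigma\sqrt{2/b}\le1/\gamma_1$. So $w_k=1$ and $p_{k+1}=(1-\tau)p_k+\tau e_{S_k}$. The upper bound for $p_{k+1}$ follows by convexity. The lower bound follows from $\|p_{k+1}\|^2\ge(1-\tau)^2\|p_k\|^2+\tau^2/b$, which holds because all entries are nonnegative.

By (4.1),
$$
\|\nabla_k\|^2\ge\sigma^2\Big(\frac\tau{(2-\tau)b}-\frac1N\Big).
$$
The conditional covariance of $g_k$ has spectral norm at most $\sigma^2/(bN)$ and trace at most $\sigma^2/b$. For large $N$, the first is below $\theta^2\|\nabla_k\|^2$ and the second is below $\nu^2\|\nabla_k\|^2$, for all $k$. This gives (2.3). $\square$

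An algorithm that enlarges its sample only when an exact test fails never does so on this problem. If $\alpha\gamma_1L<2$, $r\ge\Gamma+4c$ and $\sigma$ is small enough that $\omega\le\omega_0$, then TRish_AS converges on the same problem with the same tolerances. So the safeguard gives a guarantee that the exact tests cannot give.

### 4.3. The remaining hypotheses

We first show that Theorem 3.5 needs convexity. The idea of keeping the gradient constant along the iterates is due to Drori and Shamir [6]. We use a special case of their interpolation theorem [6, Theorem 7], also stated in [1, Theorem 1]:

*Let $X$ be a finite nonempty set and $g$ a vector such that $|g^T(x-x')|\le\frac L4\|x-x'\|^2$ for all $x,x'\in X$. Then there is a function $F$ with $L$-Lipschitz gradient such that $F=0$ and $\nabla F=g$ on $X$, and $\min F=-\|g\|^2/(2L)$.*

**Theorem 4.4.** *Let $\nu>1$ and $t=\alpha\gamma_1L>8/(\nu-1)^2$, and let $r$ be arbitrary. For $b_0$ sufficiently large and $\sigma>0$ sufficiently small, put $\epsilon=\sigma\sqrt{t/(8b_0)}$. For all large $N$ there is a problem satisfying Assumptions 2.1 and 2.2, with $x_0=0$ and $\Delta=\epsilon^2/(2L)$, on which every realization of TRish_AS has $\|\nabla F(x_k)\|=\epsilon$ for all $k\le N/(2b_0)$.*

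**Proof.** Choose $R\in(1+\sqrt{8/t},\nu)$ and $b$ satisfying (4.2). Choose $\sigma$ so that $\epsilon+\sigma/\sqrt b\le1/\gamma_1$. For $0\le k\le N/(2b)$, let $X_k$ consist of the points
$$
-\eta\Big(k\epsilon e_0+\frac\sigma b(p-kb\,\bar e)\Big),
$$
where $p$ is a sum of $kb$ vectors from $\{e_1,\dots,e_N\}$, with repetitions allowed.

Let $x\in X_k$, $x'\in X_{k'}$ and $s=|k-k'|b\le N/2$. An integer vector whose entries sum to $\pm s$ has squared norm at least $s$. By (4.1),
$$
\frac L4\|x-x'\|^2\ge\frac{L\eta^2\sigma^2}{4b^2}\cdot\frac s2=\frac{\eta\epsilon^2s}b=|\epsilon e_0^T(x-x')| .
$$
Let $F$ be the interpolant for $X=\bigcup_kX_k$ and $g=\epsilon e_0$, and set $F_i(x)=F(x)+\sigma u_i^Tx$.

On $X$ we have $\nabla F_i=\sigma e_i+y$, with $y=\epsilon e_0-\sigma\bar e$. While the iterates lie in $X$, each tested direction satisfies $e_0^Td=\epsilon$. Hence, for large $N$,
$$
\sigma/\sqrt b+\|y\|\le(1+\sqrt{8/t})\,\epsilon+\sigma/\sqrt N\le R\|d\| .
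$$
By Lemma 4.1 no sample is rejected. Also $\|g_k\|\le1/\gamma_1$, so $w_k=1$. By induction, $x_k\in X_k$ for all $k\le N/(2b)$. $\square$

Here $\mathcal G_K$ grows linearly with $N$ for $K=\lfloor N/(2b_0)\rfloor$, while $H_K\le\sigma^2\log N$. So no bound like those of Section 3, with constants independent of $N$, can hold. For $\gamma=1$, fixed $\theta$ and long windows, the order $1/\nu^2$ of the steplength in Theorem 3.2 is therefore optimal.

The last example shows that the hypothesis on $\omega$ cannot be deleted from Theorem 3.5, at least for large $\nu$.

**Theorem 4.5.** *Let $\alpha=\gamma_1=L=1$ and $\gamma_2=1-\delta$, where $36/\nu<\delta\le1/3$. Let $r$ be any multiple of $3$, and let $b_0$ be sufficiently large. There is a problem with convex $F$, satisfying Assumption 2.1 and, for some $\sigma$, Assumption 2.2, on which every realization of TRish_AS from $x_0=0$ has $\|\nabla F(x_k)\|>1$ for all $k\equiv1\pmod 3$.*

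**Proof.** Choose $R\in(36/\delta,\nu)$, $b$ satisfying (4.2), and $N>b$. Let
$$
D=\{(a,z)\in\mathbb R\times\mathbb R^N:\|z\|\le a+\tfrac32\},\qquad F(x)=\tfrac12\|x\|^2-\tfrac12\operatorname{dist}(x,D)^2 .
$$
The function $F$ is convex and nonnegative, and its gradient is the projection onto $D$. Let $\varphi$ be a smooth function with $\varphi(0)=1$ that vanishes for $\|x\|\ge1/4$. Set
$$
F_i(x)=F(x)+s\varphi(x)u_i^Tx,\qquad\text{where }\ s\sqrt{1/b-1/N}=2/\gamma_2 .
$$
The perturbations have compact support, so Assumption 2.2 holds.

Suppose that $x_k=0$ and the sample size is $b$. Then $\|g_k\|=2/\gamma_2$, so $x_{k+1}=(0,2z)$ for a unit vector $z$. Next, $g_{k+1}=\nabla_{k+1}=(\frac14,\frac74z)$ has norm in $(\frac32,2)$. Since $1/\gamma_2\le\frac32$,
$$
x_{k+2}=\Big(-\frac{\gamma_2}4,\ \Big(2-\frac{7\gamma_2}4\Big)z\Big).
$$
This point lies in $D$ and has norm in $(\frac14,1)$. Hence $g_{k+2}=x_{k+2}$ and $x_{k+3}=0$.

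It remains to check that no sample is rejected. The $e_0$-components of the three gradients are $0$, $\frac14$ and $-\frac{\gamma_2}4$. Thus $\|g_{\rm avg}\|\ge\delta/12$, and $R\delta/12>3$.

At the origin, $\nabla F_i=se_i-s\bar e$, and $s/\sqrt b+s/\sqrt N\to2/\gamma_2\le3$ as $N\to\infty$. For large $N$, Lemma 4.1 therefore applies to both tested directions. At the other two points all component gradients equal the full gradient, whose norm is less than $2$. The sample passes along that gradient trivially, and along $g_{\rm avg}$ by Lemma 4.1 with zero noise. $\square$

## 5. Conclusions

We have analyzed TRish_AS as it is implemented, with sample tests, redrawn samples and the running-average safeguard, for smooth finite sums with bounded gradient noise. A window shorter than $\nu^2$, such as the published $r=10$, can leave the sample size unchanged forever. A window of length at least $\Gamma+4c$ gives convergence on convex problems for any $\alpha\gamma_1L<2$, provided that $\omega$ is small or the sample size has a diverging lower bound. The exact tests do not guarantee convergence over this range.

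Our bounds concern iterations, and we have not determined the number of gradient evaluations under the update formula of [2]. The thresholds on $r$ are explicit, but $\omega_0$ and $C$ are not optimized, and we do not claim that the condition on $\omega$ covers the experiments of [2]. For $\gamma<1$, the necessary and the sufficient window lengths differ by a factor of about $\gamma^{-2}$.
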